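# One Gadget Suffices: A Short Proof of PPAD-Hardness for ROI-Constrained Auto-bidding in Second Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tang proved that it is PPAD-hard to find an approximate equilibrium of ROI-constrained auto-bidders in simultaneous second price auctions, even with constant approximation parameters. Their reduction confines the multipliers with reserve prices, simulates the reserve prices with extra bidders, and tracks the resulting errors. We give a proof that needs none of these steps. It reduces from Pure-Circuit through one gadget with two bidders and two goods, analyzed in one lemma. The hardness holds for all parameters $\eta,\delta\le 10^{-3}$ and for every multiplier cap $A\ge 4$, or with no cap. The constructed market does not depend on $\eta$, $\delta$ or $A$.

## 1 Introduction

An auto-bidder with a Return-on-Investment (ROI) constraint scales all its valuations by one multiplier, and raises that multiplier until its payment catches up with its acquired value. In second price auctions this payment is set by the other bidders, so a change in one multiplier can force changes throughout the market. Li and Tang [2024, Theorem 2] showed that this feedback makes it PPAD-hard to find an $(\eta,\delta)$-approximate equilibrium for some constants $\eta,\delta>0$. In this paper we give a simpler proof of their theorem.

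### 1.1 Hardness of Auto-bidding and Related Works

Li and Tang reduce from the threshold games of Papadimitriou and Peng [2021]. Each vertex becomes one bidder and five goods with reserve prices, and each reserve price is then simulated by two more bidders and two more goods. The analysis takes four lemmas and a corollary, and passes through three pairs of approximation parameters. We keep three of their ideas:

- a losing bid carries a signal into the winner's payment;
- a second price computes a maximum;
- a bidder with no surplus cannot buy above its value.

For budget constraints, Chen et al. [2024] proved PPAD-hardness with polynomially small error, Chen and Li [2025] with constant error, and Liu [2026] with every constant error below one. The reduction of Chen and Li is the closest to ours in layout. We follow it in starting from Pure-Circuit [Deligkas et al., 2024], in giving each node an auxiliary opponent, and in purifying with two inverters of different thresholds. Their opponent has a large budget, which holds its multiplier at the maximum and makes its bid a fixed price.

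For ROI constraints, Paes Leme et al. [2024] simulate logical gates in bidding dynamics. Huang et al. [2026a] and Shimizu [2026] show that *exact* equilibria of second price markets are FIXP-complete. The gadgets of Huang et al. also spend the surplus from a signal good on a good shared by two bidders. They enforce exact arithmetic identities, with valuations that depend on a fixed cap. Hansen et al. [2026] and Huang et al. [2026b] prove tight inapproximability for multi-slot GSP and VCG auctions, which are different markets from the one considered here.

### 1.2 Doing without Reserve Prices

A single auxiliary ROI-constrained bidder does not act as a reserve price. If it wins nothing, it may bid anything up to the winning bid, so the price is undetermined. We leave the price undetermined and use only two free bounds on it. Up to the approximation error, the price is at least the *opponent's value* and at most the *winner's bid*. The first bound is enough to force a multiplier down, and the second is enough to force it up.

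We also never prove that multipliers stay in a prescribed range, or that signal goods always go to their intended winners. If an input bidder bids so high that it wins a signal good, this only takes surplus away from the intended winner, which is what a high input is meant to do.

### 1.3 Contributions

Our contribution is the proof, which has the following features.

- One gadget, with one two-valued parameter, implements all gates.
- One lemma analyzes this gadget directly at an approximate equilibrium. There is no reserve price simulation, range lemma or perturbation argument.
- The only external result used in the reduction is the PPAD-hardness of Pure-Circuit, in place of that of threshold games.

The proof applies to every cap $A\ge4$; the original reduction likewise uses multipliers up to $4$. It also gives explicit constants, which we have not optimized, and lowers the number of goods valued by a bidder from eight to four.

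## 2 Markets and Equilibria

We use the model of Li and Tang. There are finitely many bidders and divisible goods. Bidder $i$ has value $v_{i,j}\ge0$ for good $j$, and every good has positive value for some bidder. Bidder $i$ picks a multiplier $\alpha_i\in[1,A]$ and bids $\alpha_iv_{i,j}$ on good $j$. It receives a fraction $x_{i,j}\in[0,1]$ of that good at unit price $p_{i,j}$. We allow $A=\infty$, in which case multipliers range over $[1,\infty)$.

**Definition 1.** A pair $(\alpha,x)$ is an **$(\eta,\delta)$-approximate auto-bidding equilibrium** if the following conditions hold.

- *Winning bids:* if $x_{i,j}>0$, then $\alpha_iv_{i,j}\ge(1-\eta)\max_k\alpha_kv_{k,j}$.
- *Payments:* each winner is charged the second price.
- *Full allocation:* $\sum_ix_{i,j}=1$ for every good $j$.
- *ROI-feasibility:* $\sum_jx_{i,j}\big((1+\delta)v_{i,j}-p_{i,j}\big)\ge0$ for every bidder $i$.
- *Maximal pacing:* $\sum_jx_{i,j}\big((1-\delta)v_{i,j}-p_{i,j}\big)\le0$ for every bidder $i$ with $\alpha_i<A$.

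The equilibrium is *exact* if $\eta=\delta=0$.

For $\eta<1$, no bidder wins a good that it values at zero. Let $q_{i,j}=\max_{k\ne i}\alpha_kv_{k,j}$ be the highest bid opposing $i$ on $j$. The reduction uses only the following property of payments:

$$
x_{i,j}>0\quad\Longrightarrow\quad(1-\eta)\,q_{i,j}\;\le\;p_{i,j}\;\le\;q_{i,j}\;\le\;\frac{\alpha_iv_{i,j}}{1-\eta}.\tag{1}
$$

The last inequality follows from the condition on winning bids. A highest bidder pays exactly $q_{i,j}$. For any other winner, "second price" may be read as $q_{i,j}$ or as the second highest bid. Both lie between $\alpha_iv_{i,j}\ge(1-\eta)q_{i,j}$ and $q_{i,j}$, so (1) holds under either reading.

## 3 Complexity of Finding an Equilibrium

**Theorem 1.** *For all $\eta,\delta\in[0,10^{-3}]$ and every cap $A\in[4,\infty]$, finding an $(\eta,\delta)$-approximate auto-bidding equilibrium is PPAD-hard. The cap may depend on the instance. The hardness holds even if all positive values belong to $\{20,60,225,231\}$, each bidder values at most four goods, and each good is valued by at most three bidders.*

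We describe the market here and give the complete proof in Appendix A.

Take a directed graph without self-loops in which each vertex $u$ has a nonempty set $N_u$ of in-neighbors and a threshold $\theta_u\in\{3.1,\,3.2\}$. Put

$$a_u=60\,\theta_u+39\in\{225,231\}.$$

For each vertex $u$, create a bidder $u$, a helper $u'$, an input good $I_u$ and a sink good $S_u$. Table 1 lists all positive values.

| valuation | input good $I_u$ | sink good $S_u$ |
|---|:---:|:---:|
| each bidder $w\in N_u$ | $60$ | |
| bidder $u$ | $a_u$ | $20$ |
| helper $u'$ | | $60$ |

*Table 1: The gadget of vertex $u$.*

Write $m_u=\max_{w\in N_u}\alpha_w$, so that the highest bid opposing $u$ on $I_u$ is $60m_u$. Bidder $u$ earns a surplus on its input good and spends it on its sink good. At an exact equilibrium the gadget behaves as follows.

- If $m_u$ is large, the surplus is at most $39$, while buying the whole sink good loses at least $60-20=40$. The helper must therefore take a share. It cannot pay more than $60$, which forces $\alpha_u\le3$.
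- If $m_u$ is small, the surplus exceeds $44$. With $\alpha_u<3.2$, the sink good absorbs less than $64-20=44$, and all other goods are out of reach. Maximal pacing therefore forces $\alpha_u\ge3.2$.

Thus every vertex is a NOR gate. Two vertices with the same input and different thresholds cannot both be undecided, and this gives purification.

## 4 Conclusion

The hardness theorem of Li and Tang follows from one comparison: the surplus that a bidder earns on one good against the loss that it can take on another. No price or multiplier has to be fixed for this comparison, so the same market works for every cap $A\ge4$ and all $\eta,\delta\le10^{-3}$.

## A Proof of Theorem 1 (PPAD-hardness)

A Pure-Circuit instance consists of nodes and gates. The nodes of any one gate are distinct, and every node is an output of exactly one gate. A solution gives each node $u$ a value $y_u\in\{0,1,\bot\}$ subject to the following constraints.

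- A **NOR** gate has one or two inputs and one output (with one input it is a NOT gate). If some input is $1$, the output is $0$. If all inputs are $0$, the output is $1$.
- A **PURIFY** gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-hard, even if every node is an input of exactly one gate [Deligkas et al., 2024, Theorem 2.1 and Corollary 2.3].

Definition 1 only becomes weaker as $\eta$ and $\delta$ grow, so we fix $\eta=\delta=0.001$.

**Lemma 1.** *Let $A\ge4$. At any $(0.001,0.001)$-approximate equilibrium of the market of Section 3, every vertex $u$ satisfies:*

*(a) if $m_u\ge\theta_u$, then $\alpha_u\le3.01$;*

*(b) if $m_u\le\theta_u-0.09$, then $\alpha_u\ge3.2$.*

*Proof.* Besides $I_u$ and $S_u$, bidder $u$ values only the goods $I_w$ of its out-neighbors $w$, on which $w$ bids at least $225$. All price bounds below come from (1).

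(a) Suppose that $\alpha_u>3.01$, so $u$ bids more than $60.2$ on $S_u$. The helper values no other good, and any share of $S_u$ would cost it more than $0.999\cdot60.2>1.001\cdot60$ per unit. By its ROI-feasibility it gets no share, so $u$ wins all of $S_u$. The quantity $1.001\,v_{u,j}-p_{u,j}$ on a good $j$ won by $u$ is then at most

- $1.001\cdot20-0.999\cdot60<-39.9$ for $j=S_u$, since the helper bids at least $60$;
- $1.001\,a_u-0.999\,(a_u-39)<39.5$ for $j=I_u$, since $60m_u\ge a_u-39$ and $a_u\le231$;
- $1.001\cdot60-0.999\cdot225<0$ for any other $j$.

The first term has weight $1$ and the second has weight at most $1$. The weighted sum is negative, contradicting the ROI-feasibility of $u$.

(b) Suppose that $\alpha_u<3.2$, so maximal pacing applies to $u$. It wins no good of an out-neighbor, since it bids less than $192<0.999\cdot225$ there. It wins all of $I_u$, since every opposing bid is at most $60m_u\le a_u-44.4<0.999\,a_u$. The quantity $0.999\,v_{u,j}-p_{u,j}$ on a good $j$ won by $u$ is then at least

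- $0.999\,a_u-(a_u-44.4)>44.1$ for $j=I_u$, since $a_u\le231$;
- $0.999\cdot20-64/0.999>-44.1$ for $j=S_u$, since $u$ bids less than $64$.

The first term has weight $1$ and the second has weight at most $1$. The weighted sum is positive, contradicting maximal pacing. ∎

*Proof of Theorem 1.* Given a Pure-Circuit instance, make each node a vertex and connect the vertices as follows.

- For a NOR gate with output $w$, let $N_w$ be its set of inputs, and put $\theta_w=3.1$.
- For a PURIFY gate with input $u$ and outputs $w_1,w_2$, add a new vertex $z$. Put $N_z=\{u\}$ and $N_{w_1}=N_{w_2}=\{z\}$, with $\theta_z=\theta_{w_1}=3.1$ and $\theta_{w_2}=3.2$.

Build the market of Section 3 on this graph. All in-degrees and out-degrees are at most two, so each good is valued by at most three bidders and each bidder values at most four goods. Given an approximate equilibrium, set for every vertex $u$

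$$
y_u=\begin{cases}0,&\text{if }\alpha_u\le3.01;\\ 1,&\text{if }\alpha_u\ge3.2;\\ \bot,&\text{otherwise.}\end{cases}
$$

If some in-neighbor of $u$ has value $1$, then $m_u\ge3.2\ge\theta_u$, and Lemma 1(a) gives $y_u=0$. If all in-neighbors have value $0$, then $m_u\le3.01\le\theta_u-0.09$, and Lemma 1(b) gives $y_u=1$. Hence every vertex obeys the NOR rule, and all NOR gates are satisfied.

In a PURIFY gate, an input in $\{0,1\}$ is negated at $z$ and negated again at $w_1$ and $w_2$, so both outputs equal it. For an arbitrary input, either $\alpha_z\ge3.1=\theta_{w_1}$ or $\alpha_z<3.1<\theta_{w_2}-0.09$. Lemma 1 gives $y_{w_1}=0$ in the first case and $y_{w_2}=1$ in the second.

Thus $y$ solves the instance. Both the construction and the decoding take polynomial time. ∎

**Further remarks.** Li and Tang prove that equilibria exist under a finite cap. The markets above have an exact equilibrium for every $A\in[4,\infty]$, so Theorem 1 is not vacuous without a cap either.

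To see this, let $s_u=a_u-60m_u$. If all vertex multipliers lie in $[3,3.55]$, then $s_u\in[12,51]$. The continuous map $\alpha\mapsto\big(\max\{3,\,1+s_u/20\}\big)_u$ therefore sends this cube into itself, and it has a fixed point by Brouwer's theorem. At the fixed point, bidder $u$ wins $I_u$ with surplus $s_u$. Give $u'$ the multiplier $\alpha_u/3$, so that $u$ and $u'$ tie on $S_u$ at price $20\alpha_u$. Give $u$ the fraction $s_u/(20\alpha_u-20)\le1$ of $S_u$, which uses up its surplus exactly. The helper takes the remainder, which is nonzero only if $\alpha_u=3$, and in that case the price equals its value $60$. Every bidder then pays exactly the value it acquires.
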